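# Threshold networks that learn exact event timing without parameter tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Veliz-Cuba, Shouval, Josić and Kilpatrick showed that Hebbian plasticity can store event durations in synaptic weights. Exact replay in their network requires three equalities between parameters, the limit of many training trials, and weights that do not change while they are read. We show that their learning rule needs none of these. We apply it to inhibitory synapses in a hard-wired circuit of binary populations with fixed latencies. For an open set of parameters, this network learns any $n$ durations in a given range from one presentation. It replays them exactly, any number of times, with plasticity always on. It uses $\max(n+1,3)$ plastic synapses.

We also prove that this number is optimal when populations respond instantly and the weights are the only slow variables. The bound concerns replays that restore the weights through a fixed finite sequence of transversal threshold crossings. In this class, $n$ durations require $n+1$ plastic synapses. A single duration requires three if replay must stay exact under small changes in the shape of the learning rule.

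## 1 Introduction

Cortical circuits that have been exposed to a sequence of stimuli can later reproduce features of that sequence from a cue (Xu et al. 2012; Gavornik and Bear 2014). A duration is a continuous quantity, and models of continuous memory are notoriously sensitive to their parameters (Seung 1996). A standard remedy is to discretize the stored value, which gives up exactness (Koulakov et al. 2002).

This sensitivity is explicit in the model of Veliz-Cuba et al. (2015). There, long term depression (LTD) and long term potentiation (LTP) write a duration into a weight, and short term facilitation reads it out. The two processes must be inverse to each other, which imposes three equalities (their Eq. 12). If the LTD rate is too large by a factor $1+\varepsilon$ and the other two equalities hold, a duration $T$ is replayed as $(1+\varepsilon)T$. The weights reach their targets only asymptotically. They must also be frozen during replay, or buffered by additional variables, because the presynaptic activity that reads a Hebbian synapse also changes it.

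We ask how much of this is forced by the learning rule. We first construct a network in which LTD both writes and reads. A synapse that has been depressed for a time $T$ needs a further time $P-T$ to finish a plasticity cycle, where $P$ is unknown and differs between synapses. Passing the duration twice around three synapses cancels the unknown constants. This adapts two ideas from spike-time computation and circuit design (Lagorce and Benosman 2015; Yano et al. 2017), which we discuss in Section 5.1. We show that occupied synapses can take part in the cancellation without losing their contents, so one spare synapse serves a sequence of any length $n\ge2$.

We then prove matching lower bounds for the networks defined in Section 2.5, in which populations respond instantly and weights are the only slow variables. The main one shows that no such network with two plastic synapses can cancel all small changes in the learning rule, however large its fixed circuitry.

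## 2 Material and Methods

### 2.1 Binary populations and Hebbian synapses

Each population has a rate in $\{0,1\}$ and its own latency $\delta_j>0$:

$$
u_j(t)=H\big(X_j(t-\delta_j)\big),\qquad X_j=I_j+\sum_k \pm\, w_{jk}u_k-\theta_j . \tag{1}
$$

Here $H(x)=1$ for $x>0$ and $H(x)=0$ otherwise. We ignore values at isolated instants. Veliz-Cuba et al. derive their formulas in the limit in which rates follow their inputs instantly. Equation (1) is that limit with latencies added.

Most weights are fixed. Each of the $d$ plastic weights obeys, at all times,

$$
\frac{dw_i}{dt}=u_{\rm pre}(t-D_i)\Big[u_{\rm post}(t)\,F_i(w_i)-\big(1-u_{\rm post}(t)\big)\,G_i(w_i)\Big]. \tag{2}
$$

The delay satisfies $D_i\ge0$. The functions $F_i$ and $G_i$ are smooth and positive on an interval $(0,\bar w_i)$ that solutions do not leave. We call the collection of these functions the *rule*. Equation 2 of Veliz-Cuba et al., with their default $M=1$, is the case

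$$
F(w)=\frac{\gamma_p}{\tau_w}(w_{\max}-w),\qquad G(w)=\frac{\gamma_d}{\tau_w}\,w. \tag{3}
$$

Since latencies are positive, the past determines the solution uniquely. There is no facilitation or adaptation.

### 2.2 A fixed circuit that steps through a schedule

A *schedule* is a finite list of steps. Step $k$ has a successor $k^+$ and a set $S_k$ of plastic synapses that *run* during it. We require that neither $k^+$ nor $(k^+)^+$ equal $k$. A set $O$ of steps is marked for output.

Plastic synapse $i$ connects a population $a_i$ to a population $b_i$. There are also two populations $r_k,s_k$ for each step, three populations $y,\bar y,q$ that generate ticks, and an output population $o$. With a binary external input $I$, their inputs are

$$
\begin{aligned}
X_y&=I+\sum_i b_i-\tfrac12, \qquad X_{\bar y}=y-\tfrac12, \qquad X_q=\bar y-y-\tfrac12,\\
X_{r_k}&=2r_k+\sum_{l:\,l^+=k}s_l+q-4s_k-\tfrac32,\\
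X_{s_k}&=2s_k+r_k-q-4r_{k^+}-\tfrac12,\\
X_{a_i}&=\sum_{k:\,i\in S_k}(r_k+s_k)-2q-\tfrac12,\\
X_o&=q+\sum_{k\in O}s_k-\tfrac32 .
\end{aligned}\tag{4}
$$

The latency of $\bar y$ is $\eta$. All other latencies are arbitrary numbers in $(0,\delta]$, where $2\delta<\eta$. Up to time zero, only the population $s_k$ of the first step is active.

**Lemma 1.** *Suppose that the pulses of $y$ last at least $\eta$ and are separated by at least $\eta$. Then $q$ emits a pulse of length exactly $\eta$, starting $\delta_q$ after the end of each pulse of $y$. We call the start of a pulse of $q$ a tick.*

*Each tick advances the schedule by one step. If step $k$ lies between ticks $t$ and $t'$, and $i\in S_k$, then $a_i$ is active on*

$$
(t+\eta+\delta_{a_i},\ t'+\delta_{a_i}).
$$

*It is silent outside such intervals. The output switches on at $t'+\delta_o$ if and only if $k\in O$.*

*Proof.* Since $\bar y(t)=y(t-\eta)$, the input $X_q$ is positive exactly during the time $\eta$ that follows each pulse of $y$. Consecutive ticks are at least $2\eta$ apart.

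Suppose that $s_k$ is the only active step population when $q$ switches on. Then $X_{r_{k^+}}$ changes from $-\frac12$ to $\frac12$, and no other step population has an input that changes sign. So $r_{k^+}$ switches on, sustains itself, and switches off $s_k$. This takes at most $2\delta<\eta$.

While $q$ is active, $X_{s_{k^+}}\le-\frac12$. When $q$ switches off, this input becomes $\frac12$. Then $s_{k^+}$ switches on, sustains itself, and switches off $r_{k^+}$. This again takes at most $2\delta$, so it is complete before the next tick.

At most two step populations are ever active together, so $X_{a_i}<0$ whenever $q=1$. Between this pulse of $q$ and the next, at least one of $r_{k^+},s_{k^+}$ is active and no other step population is. This gives the claim about $a_i$. Finally, the only $s$ population that overlaps a pulse of $q$ is that of the step being ended, which gives the claim about $o$. ∎

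The proof is causal, so the lemma holds for as long as its hypothesis does. The integer weights in Eq. (4) need not be exact. Every input differs from zero by at least $\frac12$, and its active terms total at most $9.5$ in absolute value. Independent changes of up to 5% in these weights and thresholds therefore have no effect.

### 2.3 A Hebbian synapse as an hourglass

Population $b_i$ receives fixed excitation and plastic inhibition from $a_i$, and it excites itself:

$$
X_{b_i}=(\theta_i+\ell_i-w_i)\,a_i+(h_i-\ell_i)\,b_i-\theta_i,
\qquad \theta_i>0,\quad 0<\ell_i<h_i<\bar w_i. \tag{5}
$$

The numbers $\theta_i,\ell_i,h_i$ reparametrize one threshold and two fixed weights, so Eq. (5) imposes no equality. If $b_i$ is silent and $w_i>\ell_i$, then $b_i$ stays silent.

Suppose that $a_i(t)=a_i(t-D_i)=1$ for a sufficiently long time. LTD lowers $w_i$ until it crosses $\ell_i$, and $b_i$ switches on $\delta_{b_i}$ later. Now $X_{b_i}=h_i-w_i$. LTP raises $w_i$ until it crosses $h_i$, and $b_i$ switches off $\delta_{b_i}$ later.

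Nothing after the crossing of $\ell_i$ depends on the earlier history. The pulse of $b_i$ thus has a fixed length $R_i$ and leaves a fixed weight $w_i^+>h_i$. We assume $R_i>\eta$ and define

$$
\Lambda_i=\int_{\ell_i}^{w_i^+}\frac{dw}{G_i(w)},\qquad
P_i=\Lambda_i+R_i+\delta_{b_i}+2\eta,\qquad
\rho=\max_i\,(R_i+D_i)+\eta+4\delta. \tag{6}
$$

We call $P_i$ the *period* of synapse $i$. The synapse is *empty* if the last step in which it ran was ended by a pulse of $b_i$. It *holds $x$* if, since it was last empty, it has run in exactly one step, of length $x$, and $b_i$ has stayed silent.

**Lemma 2.** *Let $x<P_i-\rho$.*

*(a) If synapse $i$ is empty and runs in a step of length $x$, then it holds $x$.*

*(b) If it holds $x$ and runs in a step in which nothing else excites $y$, then that step lasts exactly $P_i-x$ and leaves the synapse empty.*

*Proof.* Put $\lambda=\delta_y+\delta_q$ and $\kappa=\lambda+\delta_{a_i}+D_i$. By Lemma 1, a step between ticks $t$ and $t'$ drives plasticity during the window

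$$
(t+\eta+\delta_{a_i}+D_i,\ \ t'+\delta_{a_i}+D_i),
$$

which has length $t'-t-\eta$. Windows of different steps are disjoint.

A pulse of $b_i$ ends $\lambda$ before the tick it causes. Once its window has closed, an empty synapse has therefore undergone LTD for a time $\kappa$, starting from $w_i^+$. A step of length $x$ brings the total to $\kappa+x-\eta$. By Eq. (6),

$$
x<P_i-\rho\le\Lambda_i+\eta-\kappa,
$$

so the total is less than $\Lambda_i$. The weight stays above $\ell_i$, which proves (a).

For (b), let the step begin at tick $t$. The weight reaches $\ell_i$ at time

$$
t_0=t+\eta+\delta_{a_i}+D_i+(\Lambda_i-\kappa-x+\eta)=t+\Lambda_i+2\eta-\lambda-x.
$$

Both $a_i$ and its delayed copy remain active until after the next tick, so $b_i$ emits a full pulse. That tick occurs at $t_0+\delta_{b_i}+R_i+\lambda=t+P_i-x$. ∎

A *transfer* $A\to B$ is a step in which an occupied synapse $A$ and an empty synapse $B$ run together. If $A$ holds $x$, the step lasts $x'=P_A-x$. Afterwards $A$ is empty and $B$ holds $x'$. By Lemma 2, this description is valid whenever

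$$
P_A-x>\rho\quad\text{and}\quad P_B-x'>\rho. \tag{7}
$$

### 2.4 Cancelling the unknown periods

Let $P=\min_iP_i$ and $\Delta=\max_iP_i-P$. We call a duration $T$ *admissible* if

$$
\rho+\Delta<T<P-\rho-\Delta. \tag{8}
$$

Transfer an admissible duration twice around three synapses. The successive contents are as follows.

| Transfers made | Synapse | Content |
|---|---|---|
| 0 | $A$ | $T$ |
| 1 | $B$ | $P_A-T$ |
| 2 | $C$ | $T+P_B-P_A$ |
| 3 | $A$ | $P_A-P_B+P_C-T$ |
| 4 | $B$ | $T+P_B-P_C$ |
| 5 | $C$ | $P_C-T$ |
| 6 | $A$ | $T$ |

By Eq. (8), every entry exceeds $\rho$. Since the list is cyclic, Eq. (7) holds at every transfer. Five transfers thus prepare $C$ to produce a step of length exactly $T$, and six restore the initial state. Two durations can make this journey together.

**Lemma 3.** *Let $T$ and $T'$ be admissible. Suppose that $A$ holds $T$, that $B$ holds $T'$ or $P_B-T'$, and that $C$ is empty. Perform the first eleven transfers of the repeating list*

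$$
B\to C,\quad A\to B,\quad C\to A,\quad B\to C,\quad\dots \tag{9}
$$

*Then $A$ is empty, $C$ holds $P_C-T$, and $B$ has its original content.*

*Proof.* The first transfer goes into $C$, and each later one goes into the synapse that has just been emptied. The five even-numbered transfers move the content of $A$ along $A,B,C,A,B,C$. The six odd-numbered transfers move the content of $B$ along $B,C,A,B,C,A,B$.

The table gives the result for the first path. With cyclically permuted names, it also gives the result for the second path when $B$ holds $T'$. If $B$ holds $P_B-T'$, its first transfer puts $T'$ in $C$. By the table, the remaining five then put $P_B-T'$ in $B$. ∎

We call $B$ the *helper*.

### 2.5 Instantaneous networks

For the lower bounds we set all latencies and delays to zero, because a transmission delay can itself store an analog value. An *instantaneous network* has finitely many activity patterns and $d$ plastic weights. In each pattern, each weight is idle or is in one of two *modes*: LTP, with $\dot w_i=F_i(w_i)$, or LTD, with $\dot w_i=-G_i(w_i)$.

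The pattern changes at an instantaneous cue, or when the input to some population reaches threshold. We allow any prescription for choosing the next pattern.

A weight enters an input only when its presynaptic population is active, and Eq. (2) then forces it to move. Hence **each threshold condition is an affine equation in the weights that are currently moving**. Several plastic synapses may converge on one population. The network is *at rest* when all weights are idle.

A *replay* starts with a cue at rest and consists of finitely many segments $1,\dots,K$ of positive length. Segment $k$ has a constant pattern and ends when the weight vector reaches a threshold hyperplane $\Gamma_k$ transversally. After segment $K$ the network is at rest again. The list of patterns and hyperplanes is the *itinerary*. The outputs are $n$ specified differences between switching times, where the cue counts as a switching time.

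**Definition.** A network *retains $n$ durations* if there are a nonempty open set $U\subset\mathbb R^n$ and an itinerary with the following property. For each $T\in U$, the replay from some weight vector $w(T)$ follows that itinerary, outputs $T$, and ends at $w(T)$. The vector $w(T)$ and the switching times must depend continuously on $T$.

The network does so *without tuning* if this remains true for every rule in a $C^1$ neighborhood of the given one, with the same $U$ and itinerary, and with joint continuity in $T$ and the rule.

The definition places no restriction on how $w(T)$ is learned.

Write $z_k$ for the weight vector at the end of segment $k$, and $z_{k,m}$ for its $m$th coordinate. Put $z_0=z_K$ and $\Gamma_0=\Gamma_K$. By transversality and the implicit function theorem, segment $k$ defines a smooth local map $\phi_k:\Gamma_{k-1}\to\Gamma_k$, and its length is a smooth function of its starting point. By continuity, these maps describe all nearby replays.

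### 2.6 Sensitivity of a network with two plastic synapses

Let $d=2$, so that each $\Gamma_k$ is a line. We call a segment *joint* if both weights move, and *single* otherwise. A single segment takes the moving weight to a fixed value and leaves the other unchanged. Its map $\phi_k$ is therefore independent of the rule.

We say that weight $m$ is *live at $k$* if it is not constant on $\Gamma_k$. At least one weight is live at each $k$.

**Lemma 4.** *Let $j<j'$, and let weight $i$ be live at $j$ and $j'$. Suppose that $\phi_{j'}\circ\dots\circ\phi_{j+1}$ preserves the coordinate $w_i$ near $z_j$, for every rule near the given one. Then there are nonzero numbers $c_k$, one for each joint segment with $j<k\le j'$, such that*

$$
\sum_{k:\ w_m\text{ is in mode }\mu}c_k\big[\psi(z_{k,m})-\psi(z_{k-1,m})\big]=0 \tag{10}
$$

*for each weight $m$, each mode $\mu$, and each smooth $\psi$ with compact support in $(0,\bar w_m)$. The sum is over these joint segments only.*

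*Proof.* In the coordinate $w_i$ the composite map is the identity, so each of its factors has nonzero derivative.

Let $f_{m\mu}$ be the velocity of weight $m$ in mode $\mu$, and let $\sigma_{m\mu}$ be an antiderivative of $1/f_{m\mu}$. In a joint segment $k$ with modes $\mu$ and $\nu$, the quantity

$$
Q_k(w)=\sigma_{1\mu}(w_1)-\sigma_{2\nu}(w_2)
$$

is conserved. By transversality it is a local coordinate on $\Gamma_k$, and $\phi_k$ is determined by $Q_k(\phi_k(z))=Q_k(z)$.

Define $c_k$ as the derivative of $w_i\circ\phi_{j'}\circ\dots\circ\phi_{k+1}$ with respect to this coordinate, at $z_k$. It is nonzero because the maps are local diffeomorphisms and weight $i$ is live at $j'$.

Now replace one velocity $f=f_{m\mu}$ by $f/(1+\varepsilon f\psi')$. For small $\varepsilon$ this is an allowed perturbation, and it replaces $\sigma_{m\mu}$ by $\sigma_{m\mu}+\varepsilon\psi$. It affects only the maps of joint segments in which weight $m$ is in mode $\mu$. To first order, it shifts the $Q_k$ coordinate of $\phi_k(z_{k-1})$ by

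$$
\mp\,\varepsilon\,\big[\psi(z_{k,m})-\psi(z_{k-1,m})\big],
$$

where the sign depends only on $m$. The final value of $w_i$ does not depend on $\varepsilon$, so the chain rule gives Eq. (10). ∎

## 3 Results

### 3.1 One presentation yields exact replay

Let $d=\max(n+1,3)$ and number the synapses $0,\dots,d-1$. We use the following schedule.

| Phase | Steps | What runs | What ends each step |
|---|---|---|---|
| Wait | 1 | nothing | a start pulse |
| Clear | $d$ | each synapse in turn | that synapse |
| Wait | 1 | nothing | the first training pulse |
| Record | $n$ | synapse $j-1$ in step $j$ | the next training pulse |
| Rewind | $11n$, or 5 if $n=1$ | the transfers listed below | the source synapse |
| Rest | 1 | nothing | a cue pulse |
| Replay | $n$ | transfer $j\to j-1$ in step $j$ | synapse $j$ |

Replay is followed by Rewind. The output set $O$ consists of the Rest step and the Replay steps.

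For $n\ge2$, Rewind applies the eleven transfers of Eq. (9) for $j=n,n-1,\dots,1$, with $A=j-1$ and $C=j$. The helper is $j+1$ if $j<n$, and $n-2$ if $j=n$. For $n=1$, Rewind consists of the five transfers $0\to2\to1\to0\to2\to1$.

Input pulses are given only where the table calls for them. Each lasts at least $\eta$ and begins at least $\eta$ after the preceding tick. A sequence is presented as $n+1$ pulses whose ends are separated by $T_1,\dots,T_n$.

**Theorem 1.** *Consider the network (1), (2), (4), (5) with this schedule. It has $O(n)$ populations and $\max(n+1,3)$ plastic synapses. Suppose that $2\delta<\eta<\min_iR_i$ and that the initial weights satisfy $w_i>\ell_i$. Present once any durations $T_1,\dots,T_n$ that satisfy Eq. (8).*

*Then every cue given in the Rest step evokes $n+1$ output pulses whose onsets are separated by exactly $T_1,\dots,T_n$. After each such replay, the network returns to the same resting weights.*

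*Proof.* We follow the schedule. Each pulse of a population $b_i$ lasts $R_i>\eta$ and starts more than $\eta$ after the preceding tick. Together with the convention on input pulses, this maintains the hypothesis of Lemma 1 from one step to the next.

In its Clear step, synapse $i$ is depressed until $b_i$ fires. All synapses are then empty, whatever their initial weights.

Every input pulse produces a tick after the same lag, so Record step $j$ lasts $T_j$. By Lemma 2(a), the network reaches the following state:

$$
\text{synapse } j-1 \text{ holds } T_j \text{ for } j=1,\dots,n, \text{ and all others are empty.} \tag{11}
$$

Let $n\ge2$. Before stage $j$ of Rewind, synapse $k-1$ holds $T_k$ for $k\le j$, synapse $j$ is empty, and synapse $k$ holds $P_k-T_k$ for $k>j$. This is true for $j=n$ by Eq. (11), and Lemma 3 carries it from $j$ to $j-1$. At the end of Rewind,

$$
\text{synapse } j \text{ holds } P_j-T_j \text{ for } j=1,\dots,n, \text{ and all others are empty.} \tag{12}
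$$

For $n=1$, Eq. (12) follows directly from the table in Section 2.4.

No synapse runs in the Rest step, so this state persists until the cue. In Replay step $j$, synapse $j-1$ is empty, and Eq. (7) holds by admissibility. The step lasts $P_j-(P_j-T_j)=T_j$ and leaves $T_j$ in synapse $j-1$.

The output follows each of these $n+1$ ticks after the same latency, so it has the stated intervals. The network is now back in state (11), and the argument repeats. ∎

All the hypotheses on the parameters are strict inequalities. They can be met for any prescribed range $[T_{\min},T_{\max}]$ with $T_{\min}>0$. Start with identical synapses, so that $\Delta=0$. Choose fast LTP and short latencies and delays so that $\rho<T_{\min}$, and slow LTD so that $P>T_{\max}+\rho$. By continuity, the conclusion survives small independent changes in every parameter and in every function $F_i$ and $G_i$.

### 3.2 The published plasticity constants tolerate errors of 5%

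Take Eq. (3) with the defaults of Veliz-Cuba et al.: $\tau_w=150$ s, $\gamma_d=150$, $\gamma_p=3614.5$, $w_{\max}=0.4852$ and $D=30$ ms. Let each of the last four vary by up to 5%, independently at each synapse. Set $\ell_i=0.08$, $h_i=0.40$, $\delta=1$ ms and $\eta=5$ ms.

With $\alpha=\gamma_d/\tau_w$ and $\beta=\gamma_p/\tau_w$, and dropping the index $i$,

$$
R=\delta_b+\frac1\beta\ln\frac{w_{\max}-\ell e^{-\alpha\delta_b}}{w_{\max}-h},\qquad
\Lambda=\frac1\alpha\ln\frac{w_{\max}-(w_{\max}-h)e^{-\beta\delta_b}}{\ell}.
$$

In seconds, these give $R_i\in[0.054,0.082]$ and $\Lambda_i\in[1.532,1.702]$. Hence $P_i\in[1.596,1.795]$, $\Delta<0.2$ and $\rho<0.123$.

Every sequence with durations in $[0.33,1.27]$ s is therefore replayed with zero error, for all these parameter values and for any $n$. This range includes both training sequences in their Fig. 4. For comparison, they report that a 5% change in $\gamma_d$ alone causes a timing error of about 5% in their network.

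### 3.3 A spare synapse is necessary

**Theorem 2.** *An instantaneous network that retains $n$ durations has at least $n+1$ plastic synapses, even if its parameters are tuned.*

*Proof.* A replay ends on the hyperplane $\Gamma_K$, so $w(T)\in\Gamma_K$ for all $T\in U$. Locally, the outputs are a smooth function $Y$ of the starting point, and $Y(w(T))=T$. A smooth image of a set of dimension $d-1$ thus contains an open subset of $\mathbb R^n$. If $d-1<n$, such an image has measure zero. Hence $d\ge n+1$. ∎

For one duration, two tuned synapses suffice. If $P_0=P_1$, Rewind can be the single transfer $0\to1$. We next show that no circuit removes the need for tuning.

### 3.4 Two synapses must be tuned

**Theorem 3.** *No instantaneous network with two plastic synapses retains a duration without tuning.*

*Proof.* Suppose that one does. We will find a part of the replay on which all the numbers $c_k$ of Lemma 4 are equal, so that errors cannot cancel.

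*Step 1: the return map is the identity.* The map $T\mapsto w(T)$ is continuous and locally injective, and it takes values in the line $\Gamma_0$. By joint continuity and the intermediate value theorem, its image contains a fixed open interval $J$ for all nearby rules. Taking $J$ small, we have

$$
\phi_K\circ\dots\circ\phi_1=\mathrm{id}\quad\text{on }J
$$

for all these rules. Each $z_k$ is therefore a locally invertible function of $z_0\in J$. In particular, weight $m$ is live at $k$ exactly when $z_{k,m}$ varies with $z_0$.

There is at least one joint segment. Otherwise, every weight that moves would end at a value independent of $T$. Since $z_0=z_K$, it would also start at such a value. All segment lengths would then be independent of $T$, and the output could not equal $T$.

*Step 2: a generic base point.* Consider the finitely many possible equalities $z_{k,m}=z_{k',m}$. Among the points $z_0\in J$ and the nearby rules, choose a pair for which the fewest of them hold. An equality that fails at this base point fails in a neighborhood of it. By minimality, every equality that holds at the base point holds throughout a neighborhood, in both $z_0$ and the rule. In particular, if $z_{k,m}=z_{k',m}$ and weight $m$ is live at $k$, then it is live at $k'$.

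*Step 3: a shortest loop.* A *loop* is a triple $(i,j,j')$ with $j<j'$ such that:

- $z_{j,i}=z_{j',i}$;
- weight $i$ is live at $j$ and $j'$;
- at least one of the segments $j+1,\dots,j'$ is joint.

Loops exist, because $(i,0,K)$ is one for any weight $i$ that is live at $0$. Choose a loop with the fewest joint segments.

As $z_0$ varies, $z_j$ covers a fixed neighborhood of its base value in $\Gamma_j$, for all nearby rules. By Step 2, the hypothesis of Lemma 4 therefore holds. We obtain nonzero numbers $c_k$ satisfying Eq. (10).

*Step 4: the numbers $c_k$ are equal.* Let $k<k'$ be consecutive joint segments of the loop. We claim that some weight $m$ is live at $k$ and is idle in all segments strictly between $k$ and $k'$.

If there are no such segments, any live weight will do. Otherwise they are all single. They cannot move both weights, since neither would then be live at $k'-1$. So one weight is set to a constant, and the other is idle and must be live. This proves the claim.

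Put $v=z_{k,m}=z_{k'-1,m}$. Among all starts and ends of joint segments of the loop, weight $m$ equals $v$ only at the end of $k$ and the start of $k'$. Indeed, an earlier occurrence, paired with the end of $k$, would give a loop inside the chosen one that contains $k$ but not $k'$. A later occurrence, paired with the start of $k'$, would give one that contains $k'$ but not $k$. Either contradicts minimality.

Choose $\psi$ equal to $1$ at $v$ and to $0$ at the other values that weight $m$ takes at these starts and ends. Apply Eq. (10) to the mode of weight $m$ in segment $k$. If its mode in segment $k'$ were different, we would get $c_k=0$, which is false. So the modes agree, and Eq. (10) gives $c_k-c_{k'}=0$. All the $c_k$ therefore have a common value $c\ne0$.

*Step 5: a change of speed.* Let $\mu$ be the mode of weight $1$ in some joint segment of the loop. Choose $\psi$ to agree with $\sigma_{1\mu}$ on the range of values that this weight visits. Each bracket in Eq. (10) is then the length of the corresponding segment. So $c$ times a nonempty sum of positive lengths is zero, which is a contradiction. ∎

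With three synapses this obstruction disappears. Along the table of Section 2.4, each period is used twice, with opposite signs.

**Corollary 4.** *The least number of plastic synapses with which an instantaneous network retains $n$ durations without tuning is exactly $\max(n+1,3)$.*

*Proof.* Theorems 2 and 3 give the lower bound.

For the upper bound, run the schedule of Section 3.1 with zero latencies and delays. The pattern consists of the current step and the values $b_i$. Population $b_i$ switches on when its running weight falls to $\ell_i$. It switches off when the weight rises to $h_i$, and this ends the step.

Lemma 2 then holds with $w_i^+=h_i$, $P_i=\Lambda_i+R_i$ and $\rho=\max_iR_i$, and states (11) and (12) follow as before. The itinerary is fixed, and all crossings are transversal because $F_i,G_i>0$. The periods, resting weights and switching times depend continuously on $T$ and the rule. Any open box whose closure satisfies Eq. (8) serves as $U$ for all nearby rules. ∎

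## 4 Extensions

### 4.1 Event identities and repeated events

In the instantaneous network, the identities of the events can be learned in the same trial by ordinary Hebbian association. This uses further plastic synapses, which carry no timing information and are not included in $d$.

Let $p_j$ be active during Record step $j$ and Replay step $j$. For each event type $l$, add a population

$$
e_l=H\Big(\sum_j v_{lj}\,p_j-\theta\Big),
$$

whose excitatory weights $v_{lj}$ obey Eq. (2). During Record, the stimulus clamps the correct $e_l$ on and the others off. Assume that, within the shortest event, LTP takes any weight above $\theta$ and LTD takes any weight below $\theta$. The rates and durations of Section 3.2 satisfy this with $\theta=0.4$.

After Record, $v_{lj}>\theta$ exactly when event $j$ has type $l$. During Replay, $p_j$ therefore activates only the correct population, and plasticity moves each $v_{lj}$ further from $\theta$. An event type may occur any number of times, with a different duration each time.

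### 4.2 Timing jitter produces no bias

Suppose that a transfer out of synapse $i$ lasts $P_i-x+\xi$. Assume that the errors $\xi$ are independent, with a distribution that depends only on $i$. Assume also that $|\xi|\le\epsilon$ and $\operatorname{Var}\xi\le\varsigma^2$. Their means need not vanish.

Between replays, each duration makes one journey of six transfers on its own account and at most two as a helper. In each journey, the two transfers out of any one synapse contribute errors with opposite signs. Inserting one journey into another does not change these signs, because six is even.

The error in the $N$th replay of a duration is thus a sum of at most $9N$ independent terms $\xi-\xi'$, with $\xi$ and $\xi'$ independent and identically distributed. It is symmetric about zero and has variance at most $18N\varsigma^2$, whatever the length of the sequence. This calculation applies when all durations lie more than $18N\epsilon$ inside the interval (8), so that every transfer remains valid.

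## 5 Discussion

### 5.1 Relation to earlier timing mechanisms

The hourglass operation $x\mapsto P-x$ is the "inverting memory" of Lagorce and Benosman (2015), who implement it with a non-leaky membrane potential. They recover $x$ with two accumulators of equal period, which corresponds to the tuned solution in Section 3.3. Preserving a clock value by letting it wrap around is also a known device in the theory of hybrid automata (Henzinger et al. 1998).

The closest precedent for the cancellation is the CMOS accumulator of Yano et al. (2017). It stores a value as the separation of two pulses running around the same ring, so that both meet the same gate delays. The table in Section 2.4 is a version of that principle.

Our contributions are its realization by Hebbian synapses that can rest indefinitely, the use of occupied synapses as helpers, and the lower bounds. We know of no earlier counterpart of Theorem 3 or Corollary 4. Hebbian plasticity of inhibition, with potentiation for coincident activity and depression for presynaptic activity alone, was studied by Vogels et al. (2011).

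Error-driven ramp models can also learn an interval in one trial (Rivest and Bengio 2011; Simen et al. 2011). Exactness after one trial relies there on an update matched to the ramp, although repeated error correction can converge without such a match. Other models use a neuromodulatory signal (Cone and Shouval 2021), select connections from a distributed code for time (Hopfield and Brody 2009), or discretize time (Maes et al. 2020; Lober et al. 2026). Theorem 1 gives exact replay of a continuum of durations after one trial, with no error signal and no matching condition.

### 5.2 Scope of the results

The construction shows what the learning rule permits, and we do not propose it as a cortical wiring diagram. Its control circuit is fixed and does not obey Dale's principle. Rewinding can take up to $11n\max_iP_i$ before the next cue is accepted. The network records one presentation and does not average over several.

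Exactness is proved for binary populations with fixed latencies and constant parameters. We have not proved it for rates with a finite relaxation time.

The lower bounds apply to the networks of Section 2.5. They do not cover networks with additional slow variables or with plasticity that can be switched off, such as the original facilitation model. Theorem 3 also uses perturbations of the shape of the rule. We leave open whether two synapses could tolerate changes confined to the constants in Eq. (3).

### 5.3 Conclusions

The matching conditions of Veliz-Cuba et al. arise because one process writes a duration and another reads it. When Hebbian plasticity does both, inequalities can replace those conditions and a single presentation suffices. Among instantaneous networks, the exact cost of this is one spare synapse for two or more events, and two spare synapses for a single event.
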